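\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\qv}{\langle M\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Treatment-specific survival curves with time-varying confounders:\\ the continuous-time G-formula and the cost of discretizing time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients change treatment and leave studies in response to a health status that evolves continuously. Treatment-specific survival curves are nevertheless usually estimated by placing a grid on the time axis and applying the discrete-time G-formula. In this article, we determine what happens as the grid is refined, for an arbitrary c\`adl\`ag covariate process. We prove that the G-formula converges to the causal curve under exchangeability and almost sure positivity alone. If treatment decisions are never tied with the arrival of new information, a single estimator is consistent at every distribution. If ties are allowed, no estimator is, even with one baseline confounder. We then show that refinement has a statistical cost with a sharp threshold. When the probability of remaining on treatment and under observation is at least $\eta>1/2$, the discrete-time efficiency bound asymptotically exceeds the continuous-time bound by at most the factor $\eta^2/(2\eta-1)$, and this factor is attained. When $\eta\le 1/2$, it can diverge. For treatment changes triggered by a Brownian biomarker reaching a threshold, it can grow exponentially in the number of grid points. The discrete-time doubly robust estimator then has mean squared error of order at least $1/\log n$ at every mesh, even with the true nuisance functions, whereas its continuous-time counterpart attains order $1/n$. Finally, we show that for $\eta>1/2$ the lost efficiency is recovered by averaging over grids.
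\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

A common goal of observational studies is to estimate the survival curve that would be seen if every patient followed a given treatment strategy. Patients depart from the strategy, or drop out, for reasons related to their evolving health. The standard remedy is to divide follow-up into intervals and apply the nested G-formula (Robins, 1986), or a weighted or doubly robust estimator of it (Bang and Robins, 2005; van der Laan and Gruber, 2012). This practice presumes that a fine grid approximates the causal curve, and that it does so with acceptable variance.

For confounders measured at baseline, Westling, Luedtke, Gilbert and Carone (2021) dispensed with the grid. They identified the treatment-specific survival curve and constructed a cross-fitted efficient estimator for event times that are discrete, continuous or mixed. They asked whether their identification result and methods extend to time-varying confounders. They also noted that it is unclear how fine a grid discrete-time methods need, and that the mesh may trade bias against variance. Ferreira Guerra et al.\ (2020) studied this tradeoff numerically.

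Much is known for particular classes of processes. Weighted and augmented estimators for censoring that depends on a covariate process go back to Robins and Rotnitzky (1992); see also Gill, van der Laan and Robins (1997) and van der Laan and Robins (2003). Gill and Robins (2004) outlined a continuous-time G-formula for counting processes. For point process data, identification and estimation were developed by R\o ysland (2011), Rytgaard, Gerds and van der Laan (2022) and Ryalen, Stensrud and R\o ysland (2026), and the preprint arXiv:2612.07370 uses fine grids to study treatments assigned at visits. Zhang, Joffe and Small (2011), Sun and Crawford (2022) and Ying (2024) treat more general paths under additional conditions on the processes involved. We know of no result showing that the G-formula converges for an arbitrary covariate process, nor of any that describes the limit of its efficiency bound in this generality.

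Our analysis draws on a classical part of martingale theory. Discrete approximations to a compensator converge weakly (Rao, 1969) and may fail to converge strongly (Dellacherie and Dol\'eans-Dade, 1971), although convex combinations of them do converge strongly (Beiglb\"ock, Schachermayer and Veliyev, 2012). Inverse probability weights are nonlinear functions of these approximations, so they do not inherit weak convergence automatically. We show that they do converge weakly, which removes the bias, and we quantify their failure to converge strongly, which inflates the variance.

\subsection{Contribution and organization of the article}

We make the following contributions:
\begin{enumerate}[(1)]
\item we prove that the nested G-formula converges to the causal survival curve for every c\`adl\`ag covariate process, with no Markov, smoothness or intensity condition (Theorem~\ref{thm:ident});
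\item we give an estimator that is consistent at every distribution without ties, and prove that no estimator is consistent at every distribution when ties are allowed, already in the model of Westling et al.\ (Theorems~\ref{thm:cons} and~\ref{thm:imposs});
\item we extend the efficient cross-fitted estimator and its uniform asymptotics to this setting (Theorems~\ref{thm:eif} and~\ref{thm:al});
\item we find the exact worst-case loss of efficiency from discretization, which becomes infinite at positivity level $1/2$ (Theorem~\ref{thm:price});
\item we exhibit a simple threshold rule under which no mesh makes the discrete-time doubly robust estimator root-$n$ consistent (Theorem~\ref{thm:bm});
\item we show that averaging over grids restores efficiency above the critical level (Theorem~\ref{thm:avg}).
\end{enumerate}
The main results are (1), (2), (4) and (5). Item (3) adapts known arguments and supplies the benchmark for the others. Proofs are given in the Supplementary Material.

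\section{Statistical setting and parameters of interest}

\subsection{Ideal and observed data structures}

We fix a treatment strategy, such as ``always take treatment $a$'' or any deterministic dynamic rule. Let $X=\{X(s):0\le s\le\tau\}$ be the covariate process that a patient would have under this strategy and without censoring. We require only that $X$ take values in a Polish space and have right-continuous paths with left limits. The potential event time $T$ is a measurable function of $X$. Typically $I(T\le s)$ is a coordinate of $X(s)$.

Let $C\in(0,\tau]\cup\{\infty\}$ be the first time at which the patient departs from the strategy or is lost to follow-up, with $C=\infty$ if neither happens. Before time $C$, the actual and potential processes agree. We observe $n$ independent copies of
\[O=\big(C,\{X(s):s<C\}\big),\]
with empirical distribution $\Pn$. We write $(\F_s)$ for the completed right-continuous filtration of $X$. Up to a null set, a process is \emph{predictable} if its value at $s$ is a measurable function of $s$ and $\{X(u):u<s\}$. Such a process is observed up to and including time $C$.

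In this formulation, a decision at time $s$ precedes the measurement $X(s)$. Decisions that use a measurement taken at the same instant are accommodated by stopping the clock. Given countably many decision times, such as baseline and clinic visits, we hold $X$ fixed for $2^{-j}$ time units at the $j$th of them and place the decision in the middle of the pause. The event time keeps its original scale. The setting of Westling et al.\ (2021) corresponds to $X(s)=(W,I(T\le s))$ for baseline covariates $W$, with pauses at baseline and at the atoms of the distribution of $T$ given $W$.

\subsection{Causal parameter of interest and identification}

The parameter of interest is the curve $\theta(t)=P(T>t)$. We will refer to the following conditions.
\begin{enumerate}[(A1)]
\item $P(C>s\mid X)=G(s)$ for all $s\le\tau$, where $G$ is predictable, non-increasing and right-continuous, and $G(0)=1$.
\item $G(\tau)>0$ almost surely.
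\item For each bounded $(\F_s)$-martingale, almost surely, none of its jump times is a jump time of $G$.
\item $G(\tau)\ge\eta$ almost surely, for a constant $\eta\in(0,1)$.
\end{enumerate}
Condition (A1) is sequential exchangeability: departure depends on $X$ only through its past. The process $G$ may be absolutely continuous, singular or discontinuous, and its jump times may depend on the covariates in an unknown way. Conditions (A2) and (A4) are weak and strong positivity. Condition (A3) excludes ties between a point mass of $C$ and a sudden arrival of information. It holds if $G$ is continuous. It also holds for every $G$ if the filtration is quasi-left-continuous, as it is for Feller processes and for point processes with intensities.

A \emph{discretization} $\Pi$ consists of a grid $0=s_0<\dots<s_K=\tau$ and $\sigma$-fields $\Hs_0\subseteq\dots\subseteq\Hs_{K-1}$ with $\Hs_k\subseteq\F_{s_k}$, which represent the history adjusted for. The nested G-formula is
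\begin{equation}\label{eq:g}
Q_K=I(T>t),\qquad Q_k=E[Q_{k+1}\mid C>s_{k+1},\Hs_k],\qquad \theta_\Pi(t)=E[Q_0].
\end{equation}
Under (A2), it is determined by the distribution of $O$. In general $\theta_\Pi\ne\theta$, because departure during an interval responds to covariate changes within that interval.

We say that $\Pi$ is \emph{full-history} if $\Hs_k=\F_{s_k}$. A sequence $\Pi_m$ is \emph{exhaustive} if its grids are nested and, for each grid time $u\in(0,\tau)$, the histories used at $u$ increase with $m$ and together determine $\{X(s):s<u\}$. For nested grids with vanishing mesh, recording $X$ only at the grid times is exhaustive. So is rounding these values to a refining sequence of finite partitions that generates the Borel sets.

\begin{thm}[Identification]\label{thm:ident}
Suppose that (A1) and (A2) hold and that the mesh of $\Pi_m$ tends to zero. Suppose also that either (a) each $\Pi_m$ is full-history, or (b) the sequence is exhaustive and (A3) holds. Then
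\[\sup_t|\theta_{\Pi_m}(t)-\theta(t)|\longrightarrow0.\]
\end{thm}

The continuous-time G-formula can therefore be defined in the same way as a product integral, as a limit over partitions. The limit exists, does not depend on the partitions, and equals the causal curve. The proof shows that the same is true for the mean of any bounded function of $X$.

\section{Estimation}

\subsection{Efficiency calculations}

For fixed $t$, we write $Y=I(T>t)$, $M(s)=E[Y\mid\F_s]$ and $\mu(s)=M(s-)$, and we let $\qv$ be the predictable variation of $M$. We add a subscript $t$ when needed. Time integrals are over $(0,\tau]$ unless stated otherwise.

A \emph{candidate pair} consists of a process $\tilde G$ of the form described in (A1) that is bounded away from zero, and a predictable $\tilde\mu$ with values in $[0,1]$. For such a pair we define
\[\phi_{\tilde G,\tilde\mu}(O)=\tilde\omega(\tau)Y-\int\tilde\mu\,d\tilde\omega,\qquad \tilde\omega(s)=I(C>s)/\tilde G(s),\]
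and we set $\phi=\phi_{G,\mu}$. This is the augmented estimating function of Robins and Rotnitzky (1992), written so that $G$ need not have an intensity.

\begin{thm}\label{thm:eif}
Suppose that (A1) and (A4) hold. For every candidate pair,
\begin{equation}\label{eq:dr}
E[\phi_{\tilde G,\tilde\mu}]-\theta(t)=E\int(\mu-\tilde\mu)\,d(G/\tilde G).
\end{equation}
The efficient influence function of $\theta(t)$ is $\phi-\theta(t)$, whether or not $G$ is known, and its variance is
\[\sigma^2=\var\{M(0)\}+E\int\frac{d\qv}{G}\ \le\ \frac1{4\eta}.\]
\end{thm}

\subsection{Two estimators}

The first estimator needs no nuisance estimates. Fix nested grids with vanishing mesh, and let $\Pi_m$ use the rounded values of $X$ at the grid times, as above. Let $K_m$ be the number of intervals and $N_m$ the number of possible rounded histories. The \emph{empirical G-formula} $\theta_{n,m}(t)$ replaces each conditional expectation in \eqref{eq:g} by the sample mean among patients with $C>s_{k+1}$ and the same rounded history, or by zero if there are none. It then averages the resulting $Q_0$ over the sample.

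The second is the \emph{cross-fitted one-step estimator} $\theta_n(t)$. We split the sample into a fixed number of folds of nearly equal size. For each fold, we compute a candidate pair $(G_n,\mu_{n,t})$ from the other folds and evaluate $\phi_{G_n,\mu_{n,t}}$ on the fold. The estimator is the average of these $n$ values.

\section{Large-sample properties}

\subsection{Consistency}

\begin{thm}[Universal consistency without ties]\label{thm:cons}
Let $m=m_n\to\infty$ with $K_mN_m=o(n^{1/2})$. At every distribution satisfying (A1)--(A3), $\sup_t|\theta_{n,m}(t)-\theta(t)|\to0$ in probability.
\end{thm}

By Theorem~\ref{thm:ident}(a), identification does not need (A3). One might therefore expect a better estimator to do without it. No such estimator exists.

\begin{thm}[No universal consistency with ties]\label{thm:imposs}
Consider the distributions that satisfy (A1) and (A4) with $\eta=1/3$, and for which $X(s)=(W,I(T\le s))$ with $W$ uniform on $[0,1]$. No sequence of estimators converges in probability to $\theta(\tau)$ at all of them. The same holds if a tie between event and censoring is recorded as an event, as in Westling et al.\ (2021).
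\end{thm}

The parameter in Theorem~\ref{thm:imposs} is identified and has a bounded, doubly robust influence function. For an uncensored outcome, the corresponding parameter can be estimated consistently at every distribution by nonparametric regression (Stone, 1977). The impossibility theorem of Robins and Ritov (1997) rules out uniform consistency and rates of convergence, but not this. Here pointwise consistency itself fails. In particular, no learning algorithm can meet the nuisance conditions of Theorem~3 of Westling et al.\ (2021) throughout their mixed discrete--continuous model. The obstruction comes from ties at unknown, covariate-dependent times. Ties at known times can be removed by stopping the clock.

\subsection{Asymptotic linearity}

The following conditions are imposed for each fold, with expectations taken over a new observation.
\begin{enumerate}[(B1)]
\item $G_n\ge\eta$, and $\mu_{n,t}$ is non-increasing and right-continuous in $t$.
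\item $\sup_tE\int|\mu_{n,t}-\mu_t|\,(|dG|+|dG_n|)=o_P(1)$ and $\sup_tE\int|G_n-G|\,d\langle M_t\rangle=o_P(1)$.
\item $\sup_t|E\int(\mu_{n,t}-\mu_t)\,d(G/G_n)|=o_P(n^{-1/2})$.
\end{enumerate}

\begin{thm}[Asymptotic linearity]\label{thm:al}
If (A1), (A4) and (B1)--(B3) hold, then $\sup_t|\theta_n(t)-\Pn\phi_t|=o_P(n^{-1/2})$. Moreover, $n^{1/2}(\theta_n-\theta)$ converges weakly in the supremum norm to a tight centered Gaussian process with covariance $\cov(\phi_t,\phi_{t'})$.
\end{thm}

Condition (B3) is the counterpart of the rate condition in Westling et al.\ (2021), and like theirs it is a high-level assumption. It holds trivially if $G$ is known. Condition (B2) does not ask for convergence in the supremum norm over $s$, which would require $G_n$ to locate the jumps of $G$ exactly.

\section{The cost of discretizing time}

\subsection{A sharp bound on the loss of efficiency}

For a discretization $\Pi$, the interval propensities and inverse probability weights are
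\[p_k=P(C>s_{k+1}\mid C>s_k,\Hs_k),\qquad V_k=\prod_{l<k}p_l^{-1}.\]
We put $V(s)=V_{k+1}$ for $s\in(s_k,s_{k+1}]$. The uncentered efficient influence function of $\theta_\Pi(t)$ is
\[\phi_\Pi=Q_0+\sum_{k<K}I(C>s_{k+1})\,V_{k+1}\,(Q_{k+1}-Q_k)\]
(Bang and Robins, 2005; van der Laan and Gruber, 2012). Its variance $\sigma_\Pi^2$ is the asymptotic variance of every nonparametrically efficient estimator of $\theta_\Pi(t)$, including one-step and targeted estimators. Throughout this section the discretizations are full-history, so that no loss can be attributed to discarding past measurements.

\begin{thm}\label{thm:price}
Suppose that (A1) and (A4) hold and that the mesh $\delta_m$ of $\Pi_m$ tends to zero.
\begin{enumerate}[(a)]
\item If $\eta>1/2$, then
\[\sigma^2\le\liminf_m\sigma^2_{\Pi_m}\le\limsup_m\sigma^2_{\Pi_m}\le\frac{\eta^2}{2\eta-1}\,\sigma^2 .\]
\item For each $\eta\in(0,1)$, there are a distribution and a sequence of equally spaced grids for which $\sigma^2_{\Pi_m}/\sigma^2$ tends to $\eta^2/(2\eta-1)$ if $\eta>1/2$, and to infinity if $\eta\le1/2$.
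\item If $\eta>1/2$ and $D_m=\sum_kE[\var\{G(s_{k+1})\mid\F_{s_k}\}]\to0$, then $\sigma^2_{\Pi_m}\to\sigma^2$.
\item If $C$ has an intensity bounded by $\lambda$, meaning that $\log G$ is $\lambda$-Lipschitz, then $\sigma^2_{\Pi_m}\to\sigma^2$ whatever the value of $\eta$, and $|\theta_{\Pi_m}(t)-\theta(t)|\le\frac12\{\exp(\lambda^2\tau\delta_m/4)-1\}^{1/2}$.
\end{enumerate}
\end{thm}

By (d), a bounded intensity creates no asymptotic tradeoff at the level of the target and its efficiency bound. Any mesh of order $o(1/n)$ gives negligible bias and the efficient variance, however irregular the covariates are. By (c), the loss in (a) is due to jumps of $G$ that cannot be foreseen one grid step ahead. Such jumps arise from ordinary clinical rules.

\subsection{Treatment changes triggered by a threshold}

Let a biomarker $B$ be a standard Brownian motion started at $1$, and let $\rho$ be the first time it reaches $0$. If $\rho\le1$, the patient is taken off treatment at time $\rho$ with probability $1-\eta$. There are no other departures, so $G(s)=\eta$ if $\rho\le\min(s,1)$, and $G(s)=1$ otherwise. Given $B$, the event occurs with probability $3/4$ if $\rho\le1$ and $1/4$ otherwise, at a time uniform on $(1,2]$. We take $X(s)=(B(s),I(T\le s))$ and $t=\tau=2$.

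Let $\Pi_m$ be the grid with spacing $1/m$. In this example, adjusting for the full history is the same as adjusting for the current value of $X$ and the running minimum of the marker. We compare the discrete-time doubly robust estimator $\Pn\phi_{\Pi_m}$ with the continuous-time estimator $\Pn\phi$, giving each its true nuisance functions.

\begin{thm}\label{thm:bm}
If $\eta\le3/8$, there is a constant $c>0$ such that, for all $m\ge1$,
\[\theta_{\Pi_m}(t)-\theta(t)\ge c\,m^{-1/2}\qquad\text{and}\qquad\sigma^2_{\Pi_m}\ge c\,e^{cm}.\]
Moreover, for $n\ge2$,
\[\inf_m E\{\Pn\phi_{\Pi_m}-\theta(t)\}^2\ge\frac{c}{\log n},\qquad\text{whereas}\qquad E\{\Pn\phi-\theta(t)\}^2\le\frac1{4\eta n},\]
and $\sup_mP\{|\Pn\phi_{\Pi_m}-\theta(t)|\le n^{-1/2+c}\}\to0$ as $n\to\infty$.
\end{thm}

Each time the marker comes near the threshold without reaching it, the grid assigns a substantial probability to a treatment change and multiplies the patient's weight accordingly. A rough path can have many such near misses, and refining the grid only rescales them. The discrete-time weights are therefore heavy-tailed, although the true weights never exceed $1/\eta$. An analyst inspecting them would diagnose a positivity problem that was created by the grid.

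\subsection{Combining several grids}

The excess noise on one grid is asymptotically uncorrelated with that on a much finer grid. This suggests combining estimates across resolutions.

\begin{thm}\label{thm:avg}
Suppose that (A1) and (A4) hold and that the mesh of $\Pi_m$ tends to zero.
\begin{enumerate}[(a)]
\item If $\eta>1/2$, then for every $J\ge1$,
\[\limsup_{m_1\to\infty}\cdots\limsup_{m_J\to\infty}\ \var\Big(\frac1J\sum_{j=1}^J\phi_{\Pi_{m_j}}\Big)\le\Big\{1+\frac{(1-\eta)^2}{J(2\eta-1)}\Big\}\sigma^2 .\]
The infimum of the variance over finite convex combinations of $\{\phi_{\Pi_l}:l\ge m\}$ tends to $\sigma^2$ as $m\to\infty$.
\item For every $\eta$, there are finite convex combinations $\bar V^m$ of the weight processes of $\{\Pi_l:l\ge m\}$ such that $E\int\{\min(\bar V^m,1/\eta)-1/G\}^2\,d\qv\to0$.
\end{enumerate}
\end{thm}

Part (a) needs no knowledge of what triggers treatment changes. The covariance of the estimators on different grids can be estimated from their influence functions.

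\section{Concluding remarks}

The identification result and the efficient estimator of Westling et al.\ (2021) both extend to arbitrary time-varying confounders. The difficulties we have found all come from point masses of the departure time at covariate-dependent instants. When these coincide with new information, the curve remains identified but cannot be estimated consistently at every distribution. When they cannot be foreseen one step ahead, discrete-time methods have the right limit but can lose efficiency, and for $\eta\le1/2$ the loss can be unbounded.

Theorem~\ref{thm:bm} concerns the standard discrete-time estimator. It is not a lower bound for all procedures, as the continuous-time estimator shows. Theorem~\ref{thm:avg} is a statement about influence functions and weights. Choosing the grids from data so that the bias is also negligible, and finding primitive conditions for (B3), require further assumptions and are not addressed here.

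\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item arXiv:2612.07370 (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time.
\item Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.
\item Beiglb\"ock, M., Schachermayer, W. and Veliyev, B. (2012). A short proof of the Doob--Meyer theorem. \emph{Stochastic Process. Appl.} 122, 1204--1209.
\item Dellacherie, C. and Dol\'eans-Dade, C. (1971). Un contre-exemple au probl\`eme des laplaciens approch\'es. \emph{S\'eminaire de Probabilit\'es} V, 127--137.
\item Dellacherie, C. and Meyer, P.-A. (1978, 1982). \emph{Probabilities and Potential}, volumes A and B. North-Holland.
\item Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
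\item Ferreira Guerra, S., Schnitzer, M. E., Forget, A. and Blais, L. (2020). Impact of discretization of the timeline for longitudinal causal inference methods. \emph{Stat. Med.} 39, 4069--4085.
\item Gill, R. D. and Robins, J. M. (2004). Causal inference for complex longitudinal data: the continuous time g-computation formula. arXiv:math/0409436.
\item Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.
\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150.
\item Rao, K. M. (1969). On decomposition theorems of Meyer. \emph{Math. Scand.} 24, 66--78.
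\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\item R\o ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} 17, 895--915.
\item Ryalen, P. C., Stensrud, M. J. and R\o ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.
\item Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.
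\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\item Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv preprint.
\item van der Laan, M. J. and Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. \emph{Int. J. Biostat.} 8(1).
\item van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.
\item Ying, A. (2024). Causality for complex continuous-time functional longitudinal studies with dynamic treatment regimes. arXiv preprint.
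\item Zhang, M., Joffe, M. M. and Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.} 39, 131--173.
\end{list}
\end{small}

\clearpage
\section*{Supplementary Material}

\subsection*{Notation and supporting lemmas}

We write $G_k=G(s_k)$, $Z_k=G_kV_k$ and $E_k=E[\,\cdot\mid\F_{s_k}]$, and we usually suppress the index $m$. Martingales are right-continuous and constant after $\tau$. We use the following standard facts (Dellacherie and Meyer, 1978, 1982; Jacod and Shiryaev, 2003, Chapter~I).
\begin{enumerate}[(F1)]
\item If $N(s)=E[\xi\mid\F_s]$ and $A$ is predictable with bounded total variation, then $E\int\xi\,dA=E\int N(s-)\,dA(s)$.
\item The successive jumps of $G$ exceeding a given size occur at predictable times. Each such time is the increasing limit of strictly smaller stopping times.
\item If $\omega$ is bounded, predictable and of finite variation, then $\omega(\tau)M(\tau)=\omega(0)M(0)+\int\mu\,d\omega+\int\omega\,dM$.
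\item Since $M$ is bounded, $\qv(\tau)$ has finite moments of all orders.
\end{enumerate}
Without changing the law of $(X,C)$, we take $I(C>s)=I\{U<G(s)\}$, where $U$ is uniform on $(0,1)$ and independent of $X$. After $U$ is added to $\F_0$, this process is predictable and $(\F_s)$-martingales remain martingales. Stochastic integrals involving $C$ are taken in this enlarged filtration.

By (A1), $p_k=E[G_{k+1}\mid\Hs_k]/E[G_k\mid\Hs_k]$ and $Q_k=E[G_{k+1}Q_{k+1}\mid\Hs_k]/E[G_{k+1}\mid\Hs_k]$. Hence
\begin{equation}\label{eq:Z}
E[Z_{k+1}\mid\Hs_k]=E[Z_k\mid\Hs_k],\qquad E[Z_{k+1}Q_{k+1}\mid\Hs_k]=E[Z_kQ_k\mid\Hs_k].
\end{equation}
It follows that $E[Z_K]=1$ and $\theta_\Pi(t)=E[Z_KY]$. For a full-history discretization,
\begin{equation}\label{eq:dZ}
Z_{k+1}-Z_k=V_{k+1}(G_{k+1}-E_kG_{k+1}).
\end{equation}

Under (A4) we have $V_K\le\eta^{-K}$. The first lemma gives a bound that does not depend on the grid. It is a multiplicative analogue of the energy inequality for compensators.

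\begin{lemma}\label{lem:mom}
Suppose that (A1) and (A4) hold, $q>1$ and $q(1-\eta)<1$. For every discretization, $L_k=V_k^q\{1-q(1-G_k)\}$ satisfies $E[L_{k+1}-L_k\mid\Hs_k]\le0$, and
\[E[V_K^q]\le\{1-q(1-\eta)\}^{-1}.\]
\end{lemma}

\begin{proof}
Put $g=E[G_k\mid\Hs_k]\le1$ and $p=p_k$. Then
\[E[L_{k+1}-L_k\mid\Hs_k]=V_{k+1}^q\{qg(p-p^q)-(q-1)(1-p^q)\}\le V_{k+1}^q\{qp-p^q-(q-1)\}\le0,\]
where the last step is Young's inequality. Thus $\{1-q(1-\eta)\}E[V_K^q]\le E[L_K]\le L_0=1$.
\end{proof}

Under (A4), $V_K$ is therefore bounded in $L^q$ for some $q>1$, and for some $q>2$ if $\eta>1/2$. The next lemma is a weighted form of the classical weak convergence of discrete compensators. For a martingale $N$, define
\[r_m(N)=\sum_k\int_{(s_k,s_{k+1}]}|N(s-)-N(s_k)|\,|dG(s)|.\]

\begin{lemma}\label{lem:key}
Suppose that (A1) holds and the mesh tends to zero. For each $m$, let $\gamma_k$ be bounded and $\F_{s_k}$-measurable, with $\max_k|\gamma_k|$ bounded in $L^q$ uniformly in $m$ for some $q>1$. If $\xi$ is $\F_\tau$-measurable with finite moments of all orders, then
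\[E\Big[\xi\sum_k\gamma_k(G_{k+1}-E_kG_{k+1})\Big]\longrightarrow0.\]
\end{lemma}

\begin{proof}
Let $N(s)=E[\xi\mid\F_s]$. The $k$th term equals $E[\gamma_k\{\xi-N(s_k)\}(G_{k+1}-G_k)]$. By (F1), this is
\begin{equation}\label{eq:proj}
E\Big[\gamma_k\int_{(s_k,s_{k+1}]}\{N(s-)-N(s_k)\}\,dG(s)\Big].
\end{equation}
For each $s$, the last grid point strictly below $s$ tends to $s$ from the left. Hence $r_m(N)\to0$ on every path, by dominated convergence. Since $r_m(N)\le2\sup_s|N(s)|$, Doob's inequality shows that $r_m(N)\to0$ in every $L^p$ with $p<\infty$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:weak}
Suppose that (A1) and (A4) hold, and that the discretizations are full-history with mesh tending to zero. Let $A=\int_0^\cdot f\,d\qv$ with $f$ bounded and predictable. Then $E\int GV\,dA\to E[A(\tau)]$. If $\eta>1/2$ and $f\ge0$, then also $\limsup_mE\int(2G-1)V^2\,dA\le E[A(\tau)]$.
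\end{lemma}

\begin{proof}
Replacing $G(s)$ by $G_{k+1}$ on $(s_k,s_{k+1}]$ changes either expectation by $o(1)$. This follows from right-continuity of $G$, (F4), Lemma~\ref{lem:mom} and H\"older's inequality.

After this replacement, the first expectation is $\sum_kE[Z_{k+1}\{A(s_{k+1})-A(s_k)\}]$. Since $(Z_k)$ is a martingale, this equals $E[Z_KA(\tau)]$, which tends to $E[A(\tau)]$ by \eqref{eq:dZ} and Lemma~\ref{lem:key}.

The second is $\sum_kE[L_{k+1}\{A(s_{k+1})-A(s_k)\}]$, where $(L_k)$ is the supermartingale of Lemma~\ref{lem:mom} with $q=2$. Its Doob decomposition gives $L_k\le1+\Gamma_k$ for the martingale $\Gamma_k=2\sum_{l<k}V_{l+1}^2(G_{l+1}-E_lG_{l+1})$. The sum is thus at most $E[A(\tau)]+E[\Gamma_KA(\tau)]$, and the last term tends to zero by Lemma~\ref{lem:key}.
\end{proof}

\subsection*{Proof of Theorems}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:ident}]
We show that
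\begin{equation}\label{eq:setwise}
E[Z_K\xi]\to E[\xi]\quad\text{for every $\F_\tau$-measurable $\xi$ with values in $[0,1]$.}
\end{equation}
Taking $\xi=I(T>t)$ and $\xi=I(T\ge t)$ then gives pointwise convergence of the survival functions and their left limits, which implies uniform convergence.

\emph{Step 1: case (a) under (A4).} Here \eqref{eq:setwise} follows from \eqref{eq:dZ} and Lemmas~\ref{lem:mom} and~\ref{lem:key}.

\emph{Step 2: case (b) under (A4).} Let $N(s)=E[\xi\mid\F_s]$, with $N(0-)=E[\xi]$ and $\F_{0-}$ trivial. For one of the grids $\{u_j\}$ in the sequence, write
\[a_j=N(u_{j+1}-)-N(u_j-),\qquad g_j=G(u_j)-G(u_{j+1}).\]
Given $\eps\in(0,1)$, we claim that this grid and events $B_j\in\F_{u_j-}$ can be chosen so that
\[\Omega_\eps=\{\text{for all $j$: }|a_j|\le\eps\text{ if $B_j$ occurs, and }g_j\le\eps\text{ otherwise}\}\]
has probability at least $1-\eps$.

To see this, let $\rho_i$, $i\le2/\eps$, be the successive times at which $G$ jumps by more than $\eps/2$, with $\rho_i=\infty$ if there is no such jump. Let $\rho_i^l\uparrow\rho_i$ be as in (F2), and put $B_j=\bigcup_i\{\rho_i^l<u_j<\rho_i\}$. This event lies in $\F_{u_j-}$ because each $\rho_i$ is predictable. By (A3), the oscillation of $N$ on $[\rho_i^l,\rho_i]$ tends to zero almost surely as $l\to\infty$. Fix $l$ so that all these oscillations are below $\eps/2$ with probability at least $1-\eps/2$. On such a path, once the mesh is small, right-continuity of $N$ gives $|a_j|\le\eps$ on $B_j$. Also, once the mesh is small, every interval $(u_j,u_{j+1}]$ with $g_j>\eps$ contains some $\rho_i$, and then $B_j$ occurs. This proves the claim.

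Keep this coarse grid fixed and let $m\to\infty$. Let $v_j$ and $z_j$ be the increments between $u_j$ and $u_{j+1}$ of the sequences $(V_k)$ and $(Z_k)$ belonging to $\Pi_m$. Then
\[|z_j|\le v_j+V_Kg_j,\qquad\sum_j(v_j+V_Kg_j)\le2V_K.\]
The variable $z_j$ is $\F_{u_{j+1}-}$-measurable. By \eqref{eq:Z}, it has mean zero given the history $\Hs(u_j)$ that $\Pi_m$ uses at $u_j$. By exhaustiveness and martingale convergence, every bounded $\F_{u_j-}$-measurable variable is the limit of its conditional expectations given $\Hs(u_j)$. Since $V_K$ is uniformly integrable, $E[N(u_j-)z_j]\to0$. Therefore
\begin{equation}\label{eq:blocks}
E[\xi(Z_K-1)]=E\sum_ja_jz_j+o(1).
\end{equation}

We next show, by an argument of Garsia's type, that $v_j$ is rarely large outside $B_j$. For fine intervals $(s_k,s_{k+1}]$ within $(u_j,u_{j+1}]$, let $I_k$ indicate that $V_{k+1}$ exceeds the weight at $u_j$ by more than $\eps^{1/2}$. This indicator is $\Hs_k$-measurable. By \eqref{eq:Z}, $G_k(V_{k+1}-V_k)$ and $V_{k+1}(G_k-G_{k+1})$ have the same conditional mean given $\Hs_k$. Hence, for $\Hs(u_j)$-measurable $\zeta\in[0,1]$,
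\begin{align*}
\eta\,E[\zeta(v_j-\eps^{1/2})_+]&\le E\Big[\zeta\sum_kI_kG_k(V_{k+1}-V_k)\Big]\\
&=E\Big[\zeta\sum_kI_kV_{k+1}(G_k-G_{k+1})\Big]\le E[\zeta I(v_j>\eps^{1/2})V_Kg_j].
\end{align*}
By the same approximation as before, this holds up to $o(1)$ for $\zeta=I(B_j^c)$. At most $\eps^{-1/2}V_K$ of the $v_j$ exceed $\eps^{1/2}$, so
\begin{equation}\label{eq:garsia}
E\sum_jI(B_j^c)(v_j-\eps^{1/2})_+\le\eta^{-1}E\big[V_K\{\min(1,\eps^{1/2}V_K)+I(\Omega_\eps^c)\}\big]+o(1).
\end{equation}

Put $R^2=\sum_ja_j^2$, so that $E[R^2]\le1$. On $\Omega_\eps$, the Cauchy--Schwarz inequality gives
\[\sum_jI(B_j^c)|a_j|\{\min(v_j,\eps^{1/2})+V_Kg_j\}\le2V_K\min(1,\eps^{1/4}R).\]
On every path we thus have
\[\sum_j|a_jz_j|\le2V_K\{I(\Omega_\eps^c)+\eps+\min(1,\eps^{1/4}R)\}+\sum_jI(B_j^c)(v_j-\eps^{1/2})_+ .\]
Here and in \eqref{eq:garsia}, $V_K$ is multiplied by bounded factors that tend to zero in probability as $\eps\to0$, uniformly in $m$. Uniform integrability of $V_K$ and \eqref{eq:blocks} now give \eqref{eq:setwise}.

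\emph{Step 3: removal of (A4).} The process $G'=\max(G,\eta)$ has the form in (A1) and satisfies (A4). It satisfies (A3) if $G$ does. Use primes for the quantities built from it. Since $G_k-G_{k+1}\ge G'_k-G'_{k+1}$ and $G_k\le G_k'$, we have $1-p_k\ge1-p_k'$. Thus $V_K\ge V_K'$ and $Z_K\ge Z_K'I\{G(\tau)\ge\eta\}$. Steps 1 and 2 give
\[\liminf_mE[Z_K\xi]\ge E[\xi I\{G(\tau)\ge\eta\}],\]
and the right side tends to $E[\xi]$ as $\eta\to0$, by (A2). Applying this to $1-\xi$ as well, and using $E[Z_K]=1$, proves \eqref{eq:setwise}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:eif}]
We have $E[\tilde\omega(s)\mid X]=G(s)/\tilde G(s)$. Hence $E[\phi_{\tilde G,\tilde\mu}]=\theta(t)+E\int(Y-\tilde\mu)\,d(G/\tilde G)$, and (F1) gives \eqref{eq:dr}. By (F3),
\begin{equation}\label{eq:si}
\phi_{\tilde G,\mu}=M(0)+\int\frac{I(C>s)}{\tilde G(s)}\,dM(s).
\end{equation}
The It\^o isometry gives the formula for $\sigma^2$. The bound follows from $\var\{M(0)\}+E[\qv(\tau)]=\var(Y)\le1/4$.

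Now hold $G$ fixed and perturb the law of $X$ by the density $1+\epsilon h$, where $h$ is bounded with mean zero. Let $N(s)=E[h\mid\F_s]$. For bounded predictable $f$, (A1) and (F1) give $E[hf(C)I(C\le\tau)]=E[N(C-)f(C)I(C\le\tau)]$. The observed-data score is therefore
\[E[h\mid O]=N(C-)=N(0)+\int I(C>s)\,dN(s).\]
Its covariance with $\phi$ is $E[M(0)N(0)]+E[\langle M,N\rangle(\tau)]=E[Yh]$, which is the derivative of $\theta(t)$. Moreover, $\phi-\theta(t)$ has the form of such a score, with the square-integrable martingale $N=M(0)-\theta(t)+\int_0^\cdot dM/G$. It thus lies in the closure of the scores and is the efficient influence function when $G$ is known. If instead only $G$ is perturbed, \eqref{eq:dr} shows that the bounded function $\phi$ keeps the mean $\theta(t)$. So $\phi$ is orthogonal to the scores for $G$, and the conclusion also holds when $G$ is unknown.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:cons}]
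By Theorem~\ref{thm:ident}(b), it suffices to compare $\theta_{n,m}$ with $\theta_{\Pi_m}$. Let $P^g$ have density $Z_K$ with respect to $P$. For an atom $a$ of $\Hs_k$, put $r_a=P(a,C>s_{k+1})$. By \eqref{eq:Z}, $P^g(a)=V_{k+1}(a)r_a$. Under $P^g$, the next atom, or $T$ at the last step, has conditional law $P_a=P(\cdot\mid a,C>s_{k+1})$.

Let $d_a$ be the distance between $P_a$ and its empirical version. We use the total variation distance before the last step and the Kolmogorov distance at the last step, and we set $d_a=1$ for an empty cell. Given the cell count $n_a$, the mean of $d_a$ is at most a constant times $\{N_m/(1+n_a)\}^{1/2}$. Since $E[1/(1+n_a)]\le1/(nr_a)$, we get $E[d_a]\le c\{N_m/(nr_a)\}^{1/2}$ for a universal $c$.

The error $e_k\le1$ in the estimate of $Q_k$, maximized over $t$, satisfies $e_k(a)\le d_a+P_ae_{k+1}$, with $e_K=0$. Fix $b\ge1$ and iterate this inequality until the first atom with $V_{k+1}>b$. Including the final average over the sample, and using $\sum_ar_a^{1/2}\le N_m^{1/2}$ at each step, we obtain
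\[E\sup_t|\theta_{n,m}(t)-\theta_{\Pi_m}(t)|\le P^g(V_K>b)+c\,b\,(K_m+1)N_mn^{-1/2}.\]
The second term tends to zero. By \eqref{eq:setwise}, $Z_K$ converges weakly in $L^1$, so it is uniformly integrable by the Dunford--Pettis theorem. Also, $P(V_K>b)\le P\{G(\tau)<b^{-1/2}\}+b^{-1/2}$ by Markov's inequality applied to $Z_K$. Hence $\sup_mP^g(V_K>b)\to0$ as $b\to\infty$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:imposs}]
The proof combines a random-function prior, as in Robins and Ritov (1997), with a category argument in the tradition of Le Cam and Schwartz (1960). Rescale time so that $\tau=3$.

Let $R$ be a finite or infinite set of positive integers $r_1<r_2<\cdots$. Let $e=(e_{l,v})$ be an array of bits indexed by positive integers $l$ and finite binary strings $v$. We define an observed-data law $P_{R,e}$ as follows. Draw $W$ uniformly. If $R$ has an $l$th element, set $b_l=e_{l,v}$, where $v$ consists of the first $r_l$ binary digits of $W$. Otherwise, let $b_l$ be a new fair coin toss. Put $D=1+\sum_l2^{-l}b_l$. Independently of $(W,D)$, the patient is censored at $D$ with probability $1/2$, has an observed event at $D$ with probability $1/4$, and has neither by time $\tau$ with probability $1/4$.

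If $R$ is infinite, $D$ is a function of $W$. Then $P_{R,e}$ arises when $T$ and $C$ are independent given $W$, and each equals $D$ with probability $1/2$ and $\infty$ otherwise. Hence $\theta(\tau)=1/2$ and $G(\tau)=1/2$. If ties are recorded as events, the two probabilities are instead $1/4$ and $2/3$, which gives $\theta(\tau)=3/4$ and a probability $1/3$ of remaining uncensored.

If $R$ is finite, $D$ is uniform on an interval given $W$, so $H(s)=1-\frac34P(D\le s\mid W)$ is continuous. Then $P_{R,e}$ arises from event and censoring times that are independent given $W$, with survival functions $H^{1/3}$ and $H^{2/3}$. Setting $C=\infty$ when the event comes first gives $G(s)=H(\min(s,T))^{2/3}>1/3$. Under either convention, $\theta(\tau)=4^{-1/3}$.

Suppose that $\hat\theta_n$ is consistent at every $P_{R,e}$. We may assume that it takes values in $[0,1]$. Let the bits $e$ be independent fair coins, and let $h_n(R)$ be the mean of $\hat\theta_n$ over both $e$ and a sample from $P_{R,e}$. By dominated convergence, $h_n(R)$ tends to $4^{-1/3}$ for every finite $R$, and to a different constant for every infinite $R$.

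Each $h_n$ is continuous on the space $\{0,1\}^{\mathbb N}$ of all sets $R$. Indeed, suppose that $R$ and $R'$ agree on $\{1,\dots,L\}$ and have $l_0$ elements there. With probability at least $1-n^22^{-L}$, no two of $W_1,\dots,W_n$ share their first $L$ digits. Given such covariates, the bits $b_l$ with $l\le l_0$ have the same joint law under $R$ and $R'$. Under both, the remaining bits of all $n$ patients are independent fair coins, independent of the earlier bits. Thus $|h_n(R)-h_n(R')|\le n^22^{-L}$.

By Baire's theorem, a pointwise limit of continuous functions on a complete metric space has a point of continuity. But the finite sets and the infinite sets are both dense, so the limit of $h_n$ has none. This is a contradiction.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:al}]
We follow the argument of Westling et al.\ (2021). Condition on the training sample of one fold, and write $\phi_{n,t}=\phi_{G_n,\mu_{n,t}}$ and $\omega_n(s)=I(C>s)/G_n(s)$. By \eqref{eq:si},
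\[\phi_{n,t}-\phi_t=\int(\mu_t-\mu_{n,t})\,d\omega_n+\int I(C>s)\Big\{\frac1{G_n(s)}-\frac1{G(s)}\Big\}\,dM_t(s).\]
The first term is bounded by $2/\eta$, and its mean absolute value is at most $\eta^{-2}E\int|\mu_{n,t}-\mu_t|(|dG|+|dG_n|)$. The second has second moment at most $\eta^{-4}E\int|G_n-G|\,d\langle M_t\rangle$. Thus $\sup_t\|\phi_{n,t}-\phi_t\|_2=o_P(1)$ by (B2).

Splitting $d\omega_n$ into its positive and negative parts writes $\phi_{n,t}$ as a difference of two functions that are monotone in $t$ and bounded by $1/\eta$. The same holds for $\phi_t$, if we choose monotone versions of $\mu_t$ for rational $t$ and extend them by right-continuity. A uniformly bounded monotone family has $L^2$ bracketing numbers $O(\eps^{-2})$ (Westling et al., 2021, Lemma~4). Hence $\{\phi_t\}$ is a Donsker class, and $\{\phi_{n,t}-\phi_t\}$ has bracketing numbers $O(\eps^{-8})$, with constants depending only on $\eta$.

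By the bracketing maximal inequality (van der Vaart, 1998, Lemma~19.36), the empirical process of the fold over the latter class is $o_P(1)$, because its $L^2$ radius tends to zero. Finally, the mean of $\phi_{n,t}-\phi_t$ is $o_P(n^{-1/2})$ uniformly in $t$, by \eqref{eq:dr} and (B3). Averaging over the folds proves the theorem.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:price}]
\emph{A representation of $\phi_\Pi$.} Suppose that $V_K$ is bounded in $L^q$ for some $q>2$. This holds in (a) and (c) by Lemma~\ref{lem:mom}, and in (d) because $V_K\le e^{\lambda\tau}$.

By \eqref{eq:Z}, $Z_k\{Q_k-M(s_k)\}=E_k[Y(Z_K-Z_k)]$. Using \eqref{eq:dZ}, the conditional form of \eqref{eq:proj} and $Z_k\ge\eta$, we find
\[|Q_k-M(s_k)|\le\eta^{-1}E_k[V_Kr_m(M)].\]
Since $E[V_Kr_m(M)]\to0$, Doob's inequality shows that the bounded variable $\max_k|Q_k-M(s_k)|$ tends to zero in probability.

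With $\omega_k=I(C>s_k)V_k$, summation by parts gives
\[\phi_\Pi=\omega_KY-\sum_kQ_k(\omega_{k+1}-\omega_k),\qquad\sum_k|\omega_{k+1}-\omega_k|\le2V_K.\]
Replacing each $Q_k$ by $M(s_k)$ therefore changes $\phi_\Pi$ by $o(1)$ in $L^2$. The result differs from $M(0)+\int I(C>s)V(s)\,dM(s)$ only when $C$ lies in some $(s_k,s_{k+1}]$, and then by $V_{k+1}\{M(C-)-M(s_k)\}$. This also tends to zero in $L^2$. In view of \eqref{eq:si},
\begin{equation}\label{eq:rep}
\phi_{\Pi_m}-\phi=\int I(C>s)\{V(s)-1/G(s)\}\,dM(s)+o_{L^2}(1).
\end{equation}

Let $\nu$ be the finite measure on the predictable $\sigma$-field defined by $\int f\,d\nu=E\int fG\,d\qv$. The map $f\mapsto\int I(C>s)f(s)\,dM(s)$ is a linear isometry from $L^2(\nu)$ into $L^2(P)$. The sequence $V-1/G$ is bounded in $L^2(\nu)$ by (F4), and it tends weakly to zero by Lemma~\ref{lem:weak}. Hence
\begin{equation}\label{eq:weak}
\phi_{\Pi_m}\to\phi\ \text{ weakly in }L^2(P),\qquad\sigma^2_{\Pi_m}=\sigma^2+\int(V-1/G)^2\,d\nu+o(1).
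\end{equation}

\emph{Part (a).} The lower bound follows from \eqref{eq:weak}. By \eqref{eq:rep}, $\sigma^2_{\Pi_m}=\var\{M(0)\}+E\int GV^2\,d\qv+o(1)$. Lemma~\ref{lem:weak} with $f=G/(2G-1)$ gives
\[\limsup_m\sigma^2_{\Pi_m}\le\var\{M(0)\}+E\int\frac{G^2}{2G-1}\,\frac{d\qv}{G}.\]
The function $g^2/(2g-1)$ decreases on $(1/2,1]$ to the value $1$, so the upper bound follows.

\emph{Part (b).} Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and define
\[\rho_l=\sum_{i\le l}4^{-i^2}\min(\xi_i,i),\qquad\rho=\lim_l\rho_l<1/2.\]
Let the covariate equal $2^{-l}$ on $[\rho_l,\rho_{l+1})$ for $l\ge0$, and zero from time $\rho$ on. The time $\rho$ is predictable. Let $G$ drop from $1$ to $\eta$ at $\rho$. Take $t=\tau=2$. Independently of the covariate, let the event occur with probability $1/2$, at a time uniform on $(1,2]$. Then $\sigma^2=1/(4\eta)$. For a grid containing $1$, we have $\phi_\Pi=\frac12+I(C=\infty)V_K(Y-\frac12)$, so $\sigma_\Pi^2/\sigma^2=\eta^2E[V_K^2]$.

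Use the spacing $\delta_m=2^{-m}4^{-m^2}$. Then $\rho-\rho_m\le\kappa_m\delta_m$ for constants $\kappa_m\to0$. At each grid point $s_k\in[\rho_{m-1},\rho_m)$, lack of memory gives
\[1-p_k=(1-\eta)P(\rho\le s_{k+1}\mid\F_{s_k})\ge(1-\eta)\big[1-\exp\{-(1-\kappa_m)2^{-m}\}\big].\]
There are at least $2^m\min(\xi_m,m)-1$ such points. Since $\log V_K\ge\sum_k(1-p_k)$,
\[\log V_K\ge(1-\eta)\{1-o(1)\}\{\min(\xi_m,m)-2^{-m}\},\]
where the $o(1)$ term is deterministic. Fatou's lemma yields $\liminf_mE[V_K^2]\ge\int_0^\infty e^{2(1-\eta)x-x}\,dx$. This integral is infinite for $\eta\le1/2$. For $\eta>1/2$ it equals $1/(2\eta-1)$, which matches the upper bound in (a).

\emph{Parts (c) and (d).} In (d), $D_m\le\lambda^2\tau\delta_m$, so $D_m\to0$ in both cases. For fixed $b$, the martingale with increments $\min(V_{k+1},b)(G_{k+1}-E_kG_{k+1})$ has second moment at most $b^2D_m$. By \eqref{eq:dZ}, it coincides with $(Z_k-1)$ on $\{V_K\le b\}$. Since $V_K$ is tight, $\max_k|Z_k-1|\to0$ in probability. Right-continuity of $G$ then gives $V-1/G\to0$ in $\nu$-measure. The moment bound on $V_K$ and (F4) upgrade this to convergence in $L^2(\nu)$, and \eqref{eq:weak} gives $\sigma^2_{\Pi_m}\to\sigma^2$.

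For the bias in (d), note that $G_{k+1}/G_k\in[e^{-\lambda d_k},1]$, where $d_k=s_{k+1}-s_k$. A variable $\zeta$ with values in $[a,b]\subset(0,\infty)$ satisfies $E[\zeta^2]/(E\zeta)^2\le(a+b)^2/(4ab)$. Hence
\[E_k[(Z_{k+1}/Z_k)^2]\le\cosh^2(\lambda d_k/2)\le\exp(\lambda^2d_k^2/4),\]
so that $\var(Z_K)\le\exp(\lambda^2\tau\delta_m/4)-1$. The bias equals $\cov(Y,Z_K)$, and the Cauchy--Schwarz inequality gives the stated bound.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:bm}]
Below, $c$ denotes positive constants that depend only on $\eta$ and may change from line to line. Let $\varphi$ be the standard normal density, and for $x,y>0$ define
\[\chi(x)=2\int_x^\infty\varphi,\qquad p(x)=1-(1-\eta)\chi(x),\qquad\kappa(x,y)=\varphi(x-y)-\varphi(x+y).\]
By the reflection principle, $\kappa$ is the unit-time transition density of Brownian motion killed at zero, and $\int\kappa(x,y)\,dy=1-\chi(x)$. By scaling, $p_k=p(m^{1/2}B(k/m))$ if $k/m<\min(\rho,1)$, and $p_k=1$ otherwise.

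\emph{Step 1: bias.} The variable $Z_K$ is $\F_1$-measurable, and $E[Y\mid\F_1]=\frac14+\frac12I(\rho>1)$. Therefore
\[\theta_{\Pi_m}(t)-\theta(t)=\tfrac12E[(V_K-1)I(\rho>1)]\ge\frac{1-\eta}2\sum_{k<m}E\big[\chi(m^{1/2}B(k/m))I(\rho>1)\big].\]
Let $k/m\in[1/2,1)$ and $0<x\le m^{-1/2}$. The killed density of $B(k/m)$ at $x$ is at least $cx$, and so is the probability of then avoiding zero until time $1$. Each such term is thus at least $cm^{-3/2}$. There are at least $m/3$ of them if $m\ge2$. If $m=1$, the single term is positive. This proves the bias bound.

\emph{Step 2: an operator with norm greater than one.} Let $\mathsf T$ be the operator on $L^2(0,\infty)$ with kernel $\kappa(x,y)/\{p(x)p(y)\}$. It is bounded, symmetric and positive semidefinite. Take $h(x)=(1-x/L)_+$. Then
\[\langle ph,\mathsf T(ph)\rangle-\|ph\|^2=\int(1-\chi-p^2)h^2-\frac12\iint\kappa(x,y)\{h(x)-h(y)\}^2\,dx\,dy.\]
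The double integral is at most $2/L$, since $\kappa(x,y)\le\varphi(x-y)$. As $L\to\infty$, the right side therefore tends to $(1-2\eta)\int\chi-(1-\eta)^2\int\chi^2$.

For independent standard normal $N_1$ and $N_2$, we have $\int\chi=E|N_1|$ and $\int\chi^2=E\min(|N_1|,|N_2|)$. The identity $2\max(|N_1|,|N_2|)=|N_1+N_2|+|N_1-N_2|$ then gives $\int\chi^2=(2-\sqrt2)\int\chi$. The limit thus has the sign of
\[1-2\eta-(2-\sqrt2)(1-\eta)^2.\]
This expression decreases in $\eta$ and is positive at $\eta=3/8$. After truncating $ph$ near zero and normalizing, we obtain a bounded $f\ge0$ with compact support in $(0,\infty)$, $\|f\|=1$ and $\beta=\langle f,\mathsf Tf\rangle>1$. Jensen's inequality for the spectral measure gives $\langle f,\mathsf T^jf\rangle\ge\beta^j$ for all $j$.

\emph{Step 3: the weights.} Put $\omega=I(C=\infty)V_K$. We show that
\begin{equation}\label{eq:tail}
E[\min(\omega,\eta^{-j})^2]\ge c\beta^j\qquad\text{for $m\ge8$ and $0\le j\le m/2$.}
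\end{equation}
Let $\rho'$ be the first time that $B$ reaches $m^{-1/2}$. Then $P(\rho'\le1/4)\ge P(\rho\le1/4)>0$. On $\{\rho'\le1/4\}$, let $k_0=\lceil m\rho'\rceil+1$, so that $k_0-m\rho'\in[1,2)$ and $k_0+j\le m$. By the strong Markov property, the killed density of $m^{1/2}B(k_0/m)$ given $\F_{\rho'}$ is at least $cf$.

The product $V'=\prod_{k_0\le k<k_0+j}p_k^{-1}$ is at most $\min(V_K,\eta^{-j})$. Given the rescaled position $x$ at step $k_0$, the mean of $V'^2I\{\rho>(k_0+j)/m\}$ is $(\mathsf T^jp)(x)/p(x)$. This is at least $c\,(\mathsf T^jf)(x)$, because $\eta\le p\le1$ and $f$ is bounded. Integrating over $x$ and using $P(C=\infty\mid X)\ge\eta$ proves \eqref{eq:tail}.

\emph{Step 4: variance and mean squared error.} No departures occur after time $1$. Hence $\phi_{\Pi_m}=\Xi+\omega Y$, where $\Xi$ and $\omega$ are determined by $\F_1$ and $C$. Given these, $Y$ is Bernoulli with mean $1/4$ or $3/4$. Thus $\sigma^2_{\Pi_m}\ge\frac3{16}E[\omega^2]\ge ce^{cm}$, by \eqref{eq:tail} for $m\ge8$ and by $E[\omega^2]\ge\eta$ for smaller $m$.

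The mean squared error of $\Pn\phi_{\Pi_m}$ is therefore at least $c^2/m+ce^{cm}/n$. The first term is at least $c^3/\log n$ if $cm\le\log n$, and the second is at least $c$ otherwise. The bound for $\Pn\phi$ follows from Theorem~\ref{thm:eif}.

\emph{Step 5: error in probability.} Let $j$ be the largest integer with $\eta^{-j}\le n^{1/8}$, so that $\beta^j\ge cn^a$ for some $a>0$.If $m<2j$, then $|\phi_{\Pi_m}|\le3V_K\le3n^{1/4}$. The estimator has standard deviation at most $3n^{-1/4}$ and bias at least $c(\log n)^{-1/2}$. Chebyshev's inequality gives the claim, uniformly over such $m$.

If $m\ge2j$, we use the inequality of Esseen (1968). For independent and identically distributed $\zeta_i$ and any $r>0$, it states that
\[\sup_xP\Big(\Big|\sum_{i\le n}\zeta_i-x\Big|\le r\Big)\le\frac{C_0\,r}{[nE\min\{(\zeta_1-\zeta_2)^2,r^2\}]^{1/2}},\]
with $C_0$ universal. Take $\zeta_i=\phi_{\Pi_m}(O_i)$ and $r=n^{1/2+c'}$ with $0<c'<a/2$. Given $\zeta_2$ and the first patient's values of $\Xi$ and $\omega$, the difference $\zeta_1-\zeta_2$ takes two values at distance $\omega$, each with probability at least $1/4$. One of them has absolute value at least $\omega/2$. By \eqref{eq:tail}, the expectation in the denominator is then at least $cn^a$ for large $n$. The probability is thus $O(n^{c'-a/2})$, uniformly over $m\ge2j$.
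\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:avg}]
For (a), put $e_m=\phi_{\Pi_m}-\phi$. By \eqref{eq:rep}, \eqref{eq:weak} and Theorem~\ref{thm:price}(a), $e_m\to0$ weakly in $L^2$ and
\[\limsup_mE[e_m^2]\le\Big(\frac{\eta^2}{2\eta-1}-1\Big)\sigma^2=\frac{(1-\eta)^2}{2\eta-1}\,\sigma^2 .\]
Expand the variance of $\phi+J^{-1}\sum_je_{m_j}$. By weak convergence, all cross terms vanish in the iterated limit, which gives the first claim. Letting $J\to\infty$ shows that the infimum in the second claim is at most $\sigma^2$. It is at least $\sigma^2-2\sup_{l\ge m}|\cov(\phi,e_l)|$, which tends to $\sigma^2$.

For (b), Lemma~\ref{lem:mom}, (F4) and H\"older's inequality show that the weight processes are bounded in $L^q(\nu)$ for some $q>1$. By Lemma~\ref{lem:weak}, they converge weakly to $1/G$ in that space. Mazur's lemma provides convex combinations $\bar V^m$ that converge in norm. Truncation at $1/\eta$ does not increase the distance to $1/G$ and makes the sequence bounded, so it converges in $L^2(\nu)$. Since $G\ge\eta$, this is the stated convergence.
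\end{proof}

\end{document}
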